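\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\newcommand{\cc}{{\mathcal C}}
\newcommand{\cd}{{\mathcal D}}
\newcommand{\cj}{{\mathcal J}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\rd}{\,\mathrm{d}}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}

\title{Copulas with given diagonal section and density in $L^p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{copula, diagonal section, R\'enyi entropy, integrability}
\subjclass[2020]{62H05, 60E05, 94A17}

\begin{document}

\begin{abstract}
For every dimension $d$ and every $1<p\leq\infty$, we characterize the diagonal sections of copulas whose density belongs to $L^p$. The criterion changes at $p=d/(d-1)$, and simple diagonals can have irrational critical exponents: $t^{3/2}$ is the diagonal of a trivariate copula with density in $L^p$ if and only if $p<(7+\sqrt{13})/6$. We also show that the copula of maximum Shannon entropy with a given diagonal maximizes the R\'enyi entropy of order $p$, up to an additive constant independent of the diagonal, exactly when $(d-1)/d<p<d/(d-1)$ or $d=p=2$.
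\end{abstract}

\maketitle

\section{Introduction}

Let $U=(U_1,\ldots,U_d)$ be a random vector whose coordinates are uniform on $I=[0,1]$. Its distribution function $C$ is called a copula, and the law of its largest coordinate is described by the diagonal section $\delta(t)=C(t,\ldots,t)$. The functions which arise in this way are the non-decreasing $d$-Lipschitz maps $\delta:I\to I$ with $\delta(1)=1$ and $\delta(t)\leq t$, see {\sc Fredricks and Nelsen} \cite{FN} and {\sc Cuculescu and Theodorescu} \cite{CT}. When $t-\delta(t)$ is small, the coordinates of $U$ are seldom separated by $t$. Prescribing $\delta$ therefore forces the law of $U$ to concentrate.

Two results measure this concentration. {\sc Durante and Jaworski} \cite{DJ}, for $d=2$, and {\sc Jaworski} \cite{J}, for all $d$, proved that $\delta$ is compatible with a density, that is with $c\in L^1$, exactly when $\delta(t)<t$ almost everywhere. {\sc Butucea, Delmas, Dutfoy and Fischer} \cite{BDDF} proved that it is compatible with $c\in L\log L$ exactly when $\log(t-\delta(t))$ is integrable, and they computed the copula $C_\delta$ of maximum entropy. Both results have been extended to other constraints. For absolute continuity, see {\sc Jaworski and Rychlik} \cite{JR} on order statistics and {\sc Ouyang and Zhang} \cite{OZ} on curvilinear sections. For the entropy of order statistics, see \cite{BDDF2}.

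Less seems to be known about stronger integrability. {\sc Beare} \cite{Beare} showed that a bivariate copula with a square integrable density has no tail dependence, which is a necessary condition on $\delta$ at $0$ and $1$. The R\'enyi and Tsallis entropies, which are functions of $\int c^p$, are mentioned in \cite{BDDF} as alternative criteria but are not studied there. For discrete laws with only the marginals prescribed, the R\'enyi problem is treated by {\sc Bertrand} \cite{Bertrand}.

We ask which diagonal sections are compatible with a density in $L^p$, and whether $C_\delta$ remains the most spread out copula when spread is measured by $\int c^p$. We answer both questions for all $d$ and $p$. For $1<p<d/(d-1)$, the criterion is
\[
\int_I (t-\delta(t))^{-(d-1)(p-1)}\rd t<+\infty,
\]
and $C_\delta$ is optimal up to a constant. For larger $p$ this integral diverges for every $\delta$, even for the independent copula. The criterion then bears on the behaviour of $\delta$ on each side of its fixed points, and it depends on the integer $\lceil 1/(p-1)\rceil$. In this range, if $d\geq3$ and $p<\infty$, the density of $C_\delta$ may fail to be in $L^p$ although another copula with the same diagonal has a density in $L^p$. A different construction is then needed. For $p=\infty$, the copula $C_\delta$ suffices again: its density is bounded as soon as some copula with diagonal $\delta$ has a bounded density.

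The results are stated in Section \ref{sec:main}. Section \ref{sec:prop} contains estimates on $C_\delta$. Sections \ref{sec:sub} and \ref{sec:super} treat the exponents below and above $d/(d-1)$, and Section \ref{sec:opt} deals with the optimality of $C_\delta$. Power diagonals and three counterexamples are worked out in Section \ref{sec:ex}.

\section{Main results}\label{sec:main}

Fix $d\geq2$. As in \cite{BDDF}, $\cd_0$ is the set of diagonal sections $\delta$ for which $\Sigma_\delta=\{t\in I;\ \delta(t)=t\}$ is Lebesgue negligible, and $\cc_0^\delta$ is the set of absolutely continuous copulas with diagonal section $\delta$. We choose a Borel version of $\delta'$ with values in $[0,d]$ and set
\[
h(t)=t-\delta(t),\qquad m(t)=d-\delta'(t).
\]
A negative power of $0$ is equal to $+\infty$. For $1<p<\infty$ we write $p'=p/(p-1)$.

The R\'enyi divergence of order $p\in(0,\infty)\setminus\{1\}$ of a copula $C$ with density $c$ is
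\[
\cR_p(C)=\frac1{p-1}\log\int_{I^d}c^p .
\]
It is the opposite of the R\'enyi entropy. We also set $\cR_1(C)=\int c\log c$ and $\cR_\infty(C)=\log\|c\|_\infty$. For $\delta\in\cd_0$, let
\[
\cR_p^*(\delta)=\inf_{C\in\cc_0^\delta}\cR_p(C)
\qquad\text{and, for } p<\infty,\qquad
\cj_p(\delta)=\int_I h(t)^{-(d-1)(p-1)}\rd t.
\]
For $1<p\leq\infty$, we denote by $\cd^p\subset\cd_0$ the set of diagonal sections of copulas with density in $L^p(I^d)$.

Let $\delta\in\cd_0$. If $s<t$ and $h>0$ on $[s,t]$, set
\begin{equation}\label{eq:kappa}
\kappa(s,t)=\frac{m(s)}{d\,h(s)}\exp\left(-\int_s^t\frac{m(z)}{d\,h(z)}\rd z\right),
\end{equation}
and set $\kappa(s,t)=0$ otherwise. It is proved in \cite[Section 2]{BDDF} that
\begin{equation}\label{eq:cdelta}
c_\delta(x)=\frac{\delta'(y)}{d}\prod_{i:\,x_i\neq y}\kappa(x_i,y),\qquad y=\max(x),
\end{equation}
is the density of a symmetric copula $C_\delta\in\cc_0^\delta$, and that $\cR_1(C_\delta)=\cR_1^*(\delta)$. (When $\Sigma_\delta=\{0,1\}$, in the notation of \cite{BDDF}, $\kappa(s,t)=a(s)/A(t)$ and $bA^{d-1}=\delta'/d$. In general $C_\delta$ is an ordinal sum of such copulas.) The following bound is proved in Section \ref{sec:prop}.

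\begin{prop}\label{prop:upper}
For $\delta\in\cd_0$ and $p\in(0,\infty)\setminus\{1\}$, we have $\cR_p(C_\delta)\leq\frac1{p-1}\log\cj_p(\delta)$.
\end{prop}

Our first theorem says that, for $p$ close enough to $1$, no copula does much better.

\begin{theo}\label{theo:sub}
Let $(d-1)/d<p<d/(d-1)$, $p\neq1$. There is a finite constant $K=K(d,p)$ such that, for all $\delta\in\cd_0$,
\[
\frac{\log\cj_p(\delta)}{p-1}-K\leq\cR_p^*(\delta)\leq\cR_p(C_\delta)\leq\frac{\log\cj_p(\delta)}{p-1}.
\]
In particular, for $1<p<d/(d-1)$, we have $\delta\in\cd^p$ if and only if $\cj_p(\delta)<+\infty$.
\end{theo}

For $d/(d-1)\leq p<\infty$, we use the notation
\[
r=p-1,\qquad k=\lceil 1/r\rceil,\qquad g(s)=k\big(1-\delta(1-s)\big)-d\,s.
\]
Thus $(k-1)r<1\leq kr$ and $1\leq k\leq d-1$, and $k=1$ if and only if $p\geq2$. For $n\geq0$, let $T_n=[2^{-n-1},2^{-n}]$. When $k\geq2$, define the finite number
\begin{equation}\label{eq:en}
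e_n=\inf_{w\geq0}\left\{2^{n(k+1)r}w^p+\int_{T_n}\big(g(s)+w\big)_+^{-(k-1)r}\rd s\right\}.
\end{equation}
Finally, let $(\alpha_j,\beta_j)$ be the connected components of $I\setminus\Sigma_\delta$, with lengths $\Delta_j$. The rescaled diagonal sections $\delta^j(t)=(\delta(\alpha_j+t\Delta_j)-\alpha_j)/\Delta_j$ satisfy $\Sigma_{\delta^j}=\{0,1\}$.

\begin{theo}\label{theo:super}
Let $d/(d-1)\leq p\leq\infty$ and $\delta\in\cd_0$. Then $\delta\in\cd^p$ if and only if $\Sigma_\delta$ is finite and every $\delta^j$ belongs to $\cd^p$. When $\Sigma_\delta=\{0,1\}$, the following holds.
\begin{itemize}
\item[a)] If $p<2$, then $\delta\in\cd^p$ if and only if $\sum_n e_n<+\infty$ and
\begin{equation}\label{eq:L}
\int_I\frac{\delta'(t)^p}{t^{(d-1)(p-1)}}\rd t<+\infty.
\end{equation}
\item[b)] If $2\leq p<\infty$, then $\delta\in\cd^p$ if and only if \eqref{eq:L} holds and
\begin{equation}\label{eq:U}
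\int_I\frac{(d-\delta'(t))^p}{(1-t)^{p-1}}\rd t<+\infty.
\end{equation}
\item[c)] We have $\delta\in\cd^\infty$ if and only if $\delta'(t)/t^{d-1}$ and $(d-\delta'(t))/(1-t)$ are essentially bounded.
\end{itemize}
\end{theo}

\begin{rem}
Here is the meaning of \eqref{eq:en}. A density in $L^p$ allows $k$ coordinates, but not $k+1$, to exceed $1-s$ together with a probability of order $s$. The mean number of coordinates above $1-s$ is $d\,s$, and $g(s)$ is the room left if they come in groups of size at most $k$. When little room is left, the coordinates of a group must be close to each other, and the integral in \eqref{eq:en} is the cost of this. One can gain room $w$ by using groups of size $k+1$, whose cost is the first term.
\end{rem}

The power diagonals, which are those of the extreme value copulas, show the competition between these two costs.

\begin{cor}\label{cor:power}
Let $1<\alpha\leq d$ and $1<p<\infty$. The diagonal section $\delta(t)=t^\alpha$ belongs to $\cd^p$ if and only if $p'>\chi(d/\alpha)$, where
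\[
\chi(x)=\begin{cases}\lceil x\rceil&\text{if $x$ is not an integer},\\[2pt]
\frac12\big(1+\sqrt{4x^2-3}\big)&\text{if $x$ is an integer}.\end{cases}
\]
\end{cor}

For $d=3$, the condition reads $p<3/2$ if $\alpha<3/2$, $p<(7+\sqrt{13})/6$ if $\alpha=3/2$, and $p<2$ if $3/2<\alpha<3$.

The last theorem determines how far the optimality of $C_\delta$ extends. We do not compute the exact minimizer of $\cR_p$ for $p\neq1$.

\begin{theo}\label{theo:opt}
\begin{itemize}
\item[a)] Let $0<p\leq\infty$. There is a finite $K$ such that $\cR_p(C_\delta)\leq\cR_p^*(\delta)+K$ for all $\delta\in\cd_0$ if and only if $(d-1)/d<p<d/(d-1)$ or $d=p=2$.
\item[b)] Let $1<p\leq\infty$. We have $c_\delta\in L^p$ for all $\delta\in\cd^p$ if and only if $d=2$, or $p<d/(d-1)$, or $p=\infty$.
\end{itemize}
\end{theo}

\section{Proof of Proposition \ref{prop:upper}}\label{sec:prop}

The kernel in the next Lemma is the one found in the maximum entropy densities of \cite{BDDF,BDDF2}. It describes a queue with arrival rate $u$ and service rate $v$, served in random order. We shall use it for several choices of $u$ and $v$.

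\begin{lem}\label{lem:queue}
Let $u,v$ be bounded non-negative measurable functions on a bounded interval $(\alpha,\beta)$, such that $Q(t)=\int_\alpha^t(u-v)$ is positive on $(\alpha,\beta)$. For $\alpha<s<t<\beta$, set $E(s,t)=Q(s)^{-1}\exp(-\int_s^tu/Q)$. Then $E(s,t)\leq1/Q(z)$ for all $z\in[s,t]$, and
\[
\int_\alpha^tu(s)E(s,t)\rd s=1,\qquad\int_s^\beta v(t)E(s,t)\rd t\leq1.
\]
\end{lem}

\begin{proof}
Since $(\log Q)'=(u-v)/Q$, we have for $z\in[s,t]$:
\[
E(s,t)=\frac1{Q(z)}\exp\left(-\int_s^z\frac vQ-\int_z^t\frac uQ\right).
\]
This gives the bound. Next, $u(s)E(s,t)$ is the derivative in $s$ of $\exp(-\int_s^tu/Q)$. This function equals $1$ at $s=t$ and is at most $Q(s)/Q(t)$, so it tends to $0$ as $s\downarrow\alpha$. Finally, taking $z=t$ shows that $v(t)E(s,t)$ is the derivative in $t$ of $-\exp(-\int_s^tv/Q)$.
\end{proof}

On each $(\alpha_j,\beta_j)$, take $u=m$ and $v=(d-1)\delta'$. Then $Q=d\,h$ and $\kappa(s,t)=m(s)E(s,t)$. Hence $\kappa(\cdot,t)$ is a probability density for $t\notin\Sigma_\delta$, and
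\begin{equation}\label{eq:kbound}
\kappa(s,t)\leq\frac{m(s)}{d\,h(z)}\leq\frac1{h(z)}\qquad\text{for } z\in[s,t]\setminus\Sigma_\delta.
\end{equation}
In particular, a.e.,
\begin{equation}\label{eq:cbound}
c_\delta(x)\leq\frac{\delta'(y)}d\,h(y)^{1-d}\leq h(y)^{1-d},\qquad y=\max(x).
\end{equation}
Let $U$ have density $c_\delta$ and let $Y=\max(U)$. For continuous $\psi$ we have $\int_I(1-\delta')\psi(h)=\int_Ih'\psi(h)=0$, because $h(0)=h(1)$. So the law of $h(Y)$ is the image of the Lebesgue measure on $I$ by $h$. By \eqref{eq:cbound}, the quantity $\int c_\delta^p=\E[c_\delta(U)^{p-1}]$ is at most $\cj_p(\delta)$ if $p>1$, and at least $\cj_p(\delta)$ if $p<1$. This proves the Proposition.

\section{Proof of Theorem \ref{theo:sub}}\label{sec:sub}

Only the first inequality remains to be proved. In this Section, $A\lesssim B$ means $A\leq KB$, with $K$ depending only on the dimension and on $p$. Let $U$ have copula $C\in\cc_0^\delta$ and density $c$. For all $i$ and $t$,
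\begin{equation}\label{eq:cross}
\P(U_i\leq t<\max(U))=h(t).
\end{equation}
Therefore, for $s<t$,
\begin{equation}\label{eq:cube}
\int_{[s,t]^d}c\geq\delta(t)-\delta(s)-d\,h(s)=t-s-h(t)-(d-1)h(s).
\end{equation}

\subsection{The case $p>1$}
We state the main estimate in a form which will serve again in Section \ref{sec:super}.

\begin{lem}\label{lem:valley}
Let $k\geq2$ be an integer and let $p>1$ satisfy $q=(k-1)(p-1)<1$. Let $T$ be a compact interval of length $L$. Let $f$ on $T^k$ and $H$ on $T$ be non-negative measurable functions such that
\[
\int_{[s,t]^k}f\geq t-s-H(s)-H(t)\qquad\text{for all $s<t$ in $T$.}
\]
Then $\int_TH^{-q}\lesssim L^{1-q}+\int_{T^k}f^p$.
\end{lem}

\begin{proof}
For $j\geq0$, let $\ell_j=2^{1-j}L$ and $A_j=\{H\leq\ell_j/4\}$. Among the subsets of $A_j$ whose points are at mutual distance at least $\ell_j$, choose one, $X_j$, of largest cardinality $N_j$. Then $N_0\leq1$ and $|A_j|\leq2\ell_jN_j$. From the pointwise bound $H^{-q}\lesssim L^{-q}+\sum_j\ell_j^{-q}\ind_{A_j}$ we get
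\[
\int_TH^{-q}\lesssim L^{1-q}+\sum_{j\geq0}N_j\ell_j^{1-q}.
\]
For $j\geq1$, call a pair $s<t$ of consecutive points of $X_j$ short if $t-s<\ell_{j-1}$, and let $S_j$ be the number of short pairs. Deleting the right point of every short pair leaves an $\ell_{j-1}$-separated subset of $A_{j-1}$. Thus $N_j\leq N_{j-1}+S_j$, and $N_j\leq1+S_1+\cdots+S_j$. As $q<1$, summing geometric series gives
\begin{equation}\label{eq:short}
\int_TH^{-q}\lesssim L^{1-q}+\sup_nZ_n,\qquad\text{where } Z_n=\sum_{j=1}^nS_j\ell_j^{1-q}.
\end{equation}

Let $B_j$ be the union of the cubes $[s,t]^k$ over the short pairs of $X_j$. These cubes have disjoint interiors, so $\int_{B_j}f\geq S_j\ell_j/2$. Also $|B_j|\leq S_j(2\ell_j)^k$. Set $\psi=\sum_{j=1}^n\ell_j^{-q}\ind_{B_j}$. The coefficients are geometric, so at each point this sum is at most a constant times its largest term. Since $k-qp'=1-q$, we obtain
\[
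\int\psi^{p'}\lesssim\sum_{j=1}^n\ell_j^{-qp'}|B_j|\lesssim Z_n.
\]
H\"older's inequality gives $Z_n/2\leq\int f\psi\lesssim\|f\|_pZ_n^{1/p'}$. Hence $Z_n\lesssim\|f\|_p^p$, and \eqref{eq:short} concludes the proof.
\end{proof}

Let $1<p<d/(d-1)$. By \eqref{eq:cube}, the Lemma applies with $k=d$, $T=I$, $f=c$ and $H=(d-1)h$. As $\int c^p\geq1$, it gives $\cj_p(\delta)\lesssim\int c^p$, which is the required inequality.

\subsection{The case $p<1$}
We have to show that $\int c^p\lesssim\cj_p(\delta)=\int_Ih^b$, where $b=(d-1)(1-p)\in(0,1)$. For $y\in(0,1]$, set
\[
M(y)=\sup_{0<z\leq y}\left(\frac1z\int_{y-z}^yh^{b/2}\right)^{2/b}\in(0,1].
\]
The Hardy--Littlewood maximal inequality in $L^2$ gives $\int_IM^b\lesssim\cj_p(\delta)$. Jensen's inequality for the decreasing convex function $x\mapsto x^{2(b-1)/b}$ gives $\int_{y-z}^yh^{b-1}\geq zM(y)^{b-1}$. Define
\[
\psi(x)=M(y)^b\left(1+\frac z{M(y)}\right),\qquad y=\max(x),\quad z=\max(x)-\min(x).
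\]
Using $\delta'\leq d$ and then \eqref{eq:cross}, we have
\[
\int c\,\psi\leq d\int_IM^b+\int_Ih(t)^{b-1}\,\P(\min(U)\leq t<\max(U))\rd t\lesssim\cj_p(\delta).
\]
The assumption $p>(d-1)/d$ means that $p/(1-p)>d-1$. Consequently
\[
\int_{I^d}\psi^{-\frac p{1-p}}\lesssim\int_IM(y)^{-(d-1)p}\int_0^\infty z^{d-2}\Big(1+\frac z{M(y)}\Big)^{-\frac p{1-p}}\rd z\rd y\lesssim\int_IM^b.
\]
By H\"older's inequality, $\int c^p\leq(\int c\,\psi)^p(\int\psi^{-p/(1-p)})^{1-p}\lesssim\cj_p(\delta)$. The proof of Theorem \ref{theo:sub} is complete.

\section{Proof of Theorem \ref{theo:super}}\label{sec:super}

In this Section, implicit constants may also depend on $\delta$.

Let $C\in\cc_0^\delta$ have density $c\in L^p$, with $p\geq d/(d-1)$. By \eqref{eq:cube}, the cube $[\alpha_j,\beta_j]^d$ has mass at least $\Delta_j$. By H\"older's inequality, the integral of $c^{d/(d-1)}$ over this cube is at least $1$. So there are finitely many components, and the negligible set $\Sigma_\delta$ is finite. Since $\sum_j\Delta_j=1$, the cubes carry all the mass. Thus $C$ is the ordinal sum of copulas with diagonal sections $\delta^j$ and densities in $L^p$. Conversely, such a finite ordinal sum has diagonal section $\delta$ and a density in $L^p$. This proves the first assertion.

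From now on $\Sigma_\delta=\{0,1\}$. To work near $t=1$, we set
\[
\lambda(s)=\delta'(1-s),\qquad\mu(s)=d-\lambda(s),\qquad N(s)=\int_0^s\lambda=1-\delta(1-s).
\]
We have $s\leq N(s)\leq d\,s$ and $g'=(k-1)\lambda-\mu$.

\subsection{The conditions are necessary}
For a.e.\ $t$, $\delta'(t)$ is the sum over $i$ of the integrals of $c$, with $x_i=t$ fixed, over $[0,t]^{d-1}$. As the marginals are uniform, $m(t)$ is the corresponding sum of integrals over $I^{d-1}\setminus[0,t]^{d-1}$. The first set has volume $t^{d-1}$ and the second has volume at most $(d-1)(1-t)$. This gives the conditions of c) when $p=\infty$. When $p<\infty$, H\"older's inequality followed by integration in $t$ gives \eqref{eq:L} and \eqref{eq:U}.

Now let $p<2$, so that $2\leq k\leq d-1$. Let $V_1\leq\cdots\leq V_d$ be the order statistics of $(1-U_1,\ldots,1-U_d)$, and let $G_j$ be the distribution function of $V_j$. For each $j$, the vector $(V_1,\ldots,V_j)$ has a density $f_j\in L^p(I^j)$. Set $W=\sum_{j>k}G_j$. Since $G_1=N$ and $\sum_{j=1}^dG_j(s)=d\,s$, we have
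\[
\P(V_1\leq s<V_k)\leq\sum_{j\leq k}\big(G_1(s)-G_j(s)\big)=g(s)+W(s).
\]
It follows that, for $j\leq k$ and $s<t$,
\[
G_j(t)-G_j(s)\leq\int_{[s,t]^k}f_k+(g+W)(s)+(g+W)(t).
\]
The average of the left-hand side over $j\leq k$ is at least $t-s-W(t)$. Hence Lemma \ref{lem:valley} applies on $T_n$ with $f=f_k$ and $H=g+w_n$, where $w_n=2W(2^{-n})$. The cubes $T_n^k$ have disjoint interiors, so
\[
\sum_n\int_{T_n}(g+w_n)^{-(k-1)r}\lesssim\sum_n2^{-n(1-(k-1)r)}+\int_{I^k}f_k^p<+\infty.
\]
Let $\eta_j$ be the $L^p$ norm of $f_{k+1}$ on $\{x\in I^{k+1};\ \max(x)\in T_j\}$. Then $(\eta_j)\in\ell^p$, and by H\"older's inequality
\[
w_n\leq2d\,G_{k+1}(2^{-n})\leq2d\sum_{j\geq n}2^{-j(k+1)r/p}\eta_j.
\]
Young's convolution inequality gives $\sum_n2^{n(k+1)r}w_n^p<+\infty$. Therefore $\sum_ne_n<+\infty$.

\subsection{Construction from groups of coordinates}
Let $p<\infty$. By H\"older's inequality, \eqref{eq:L} implies $\delta(t)=o(t^{dr/p})$ at $0$, and \eqref{eq:U} implies $\int_0^s\mu=o(s^{2r/p})$. We have $dr\geq p$, and $2r\geq p$ if $p\geq2$. Thus
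\begin{equation}\label{eq:small}
\delta(t)=o(t)\ \text{ under \eqref{eq:L}},\qquad\int_0^s\mu=o(s)\ \text{ under \eqref{eq:U} if } p\geq2.
\end{equation}

Let $0<\eps<1$. We say that a pair $(\lambda_*,\mu_*)$ of functions on $(0,\eps)$ is \emph{admissible} if there are non-negative functions $F_i\in L^p((0,\eps)^{i+1})$, $0\leq i\leq d-1$, with the following properties:
\begin{itemize}
\item[(i)] $F_i(s,t_1,\ldots,t_i)=0$ unless $t_l>s$ for all $l$;
\item[(ii)] the marginals of the $F_i$ in the variable $s$ add up to $\lambda_*$;
\item[(iii)] the marginals of the $F_i$ in the variables $t_l$, summed over all $1\leq l\leq i\leq d-1$, add up to $\mu_*$.
\end{itemize}
A sum of admissible pairs is admissible. The function $F_i$ will describe the event that exactly $i+1$ coordinates exceed $1-\eps$.

\begin{lem}\label{lem:complete}
If \eqref{eq:L} holds and $(\lambda,\mu)$ is admissible on some $(0,\eps)$, then $\delta\in\cd^p$.
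\end{lem}

\begin{proof}
Let $\tau=1-\eps$, and let $P_0$ be the measure with density $c_\delta\ind_{[0,\tau]^d}$. By \eqref{eq:small}, $h(t)\gtrsim t$ on $[0,\tau]$. So \eqref{eq:cbound} and \eqref{eq:L} give
\begin{equation}\label{eq:P0}
\int_{[0,\tau]^d}c_\delta^p\leq\int_0^\tau\delta'\,\big(\delta'h^{1-d}\big)^r<+\infty.
\end{equation}
By \eqref{eq:kbound}, $\rho=\kappa(\cdot,\tau)$ is a bounded probability density on $(0,\tau)$. By \eqref{eq:kappa}, for $t>\tau$ the restriction of $\kappa(\cdot,t)$ to $(0,\tau)$ is a multiple of $\rho$. Since $C_\delta$ is a copula, the sum of the $d$ marginal densities of $P_0$ at $s\in(0,\tau)$ is therefore
\[
d-(d-1)\int_\tau^1\delta'(t)\kappa(s,t)\rd t=d-\gamma_0\rho(s)
\]
for some constant $\gamma_0$. Extend the $F_i$ by zero, and let $P_1$ be the measure on $I^d$ with density
\[
\sum_{i=0}^{d-1}F_i(1-x_1,\ldots,1-x_{i+1})\prod_{l>i+1}\rho(x_l).
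\]
This density is in $L^p$. The sum of its marginals is $d$ on $(\tau,1)$, and is $\gamma_1\rho$ on $(0,\tau)$ for some constant $\gamma_1$. Under $P_1$ the largest coordinate is $x_1$, and it has density $\delta'\ind_{(\tau,1)}$.

Under $P=P_0+P_1$, the largest coordinate thus has density $\delta'$ on $I$. In particular $P$ is a probability measure. The sum $d+(\gamma_1-\gamma_0)\rho$ of its marginal densities must then have integral $d$, so $\gamma_1=\gamma_0$. Averaging $P$ over the permutations of the coordinates gives a copula with diagonal section $\delta$ and density in $L^p$.
\end{proof}

\begin{lem}\label{lem:adm}
Let $1\leq j\leq d-1$, and let $\lambda_*,\mu_*:(0,\eps)\to[0,d]$ be measurable functions such that $Q(s)=\int_0^s(j\lambda_*-\mu_*)$ is positive on $(0,\eps)$. The pair $(\lambda_*,\mu_*)$ is admissible in each of the following cases:
\begin{itemize}
\item[a)] $j=1$ and $\int_0^\eps\mu_*^pQ^{-r}<+\infty$;
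\item[b)] there is a measurable function $\Lambda\geq1$ such that $\int_0^\eps\lambda_*^p\Lambda^{jr}<+\infty$ and $\mu_*(t)\leq\Lambda(s)\max(Q(s),Q(t))$ for all $s<t$.
\end{itemize}
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:queue} with $u=j\lambda_*$ and $v=\mu_*$. Set $\pi(s,t)=\mu_*(t)E(s,t)\ind_{\{s<t\}}$ and $\pi_0(s)=1-\int\pi(s,t)\rd t\in[0,1]$. Define
\[
F_i(s,t_1,\ldots,t_i)=\binom ji\lambda_*(s)\,\pi_0(s)^{j-i}\prod_{l=1}^i\pi(s,t_l)\qquad\text{for } i\leq j,
\]
and $F_i=0$ for $i>j$. Property (i) is clear. The binomial formula gives (ii). It also shows that the sum in (iii) is $\int j\lambda_*(s)\pi(s,t)\rd s$, which is $\mu_*(t)$ by Lemma \ref{lem:queue}. The function $F_0$ is bounded.

In case a), $F_1(s,t)\leq d\,\mu_*(t)/Q(t)$, and the marginal of $F_1$ in $t$ is $\mu_*$. Hence $\int F_1^p\leq d^r\int\mu_*^pQ^{-r}$. In case b), $\pi(s,t)\leq\Lambda(s)$, so $\int\pi(s,t)^p\rd t\leq\Lambda(s)^r$. Hence $\int F_i^p\lesssim\int\lambda_*^p\Lambda^{jr}$.
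\end{proof}

\subsection{The conditions are sufficient in cases b) and c)}\label{sec:bc}
In case b), \eqref{eq:small} shows that $\int_0^s(\lambda-\mu)=d\,s-o(s)\geq s$ on some $(0,\eps)$. By \eqref{eq:U} and Lemma \ref{lem:adm} a), the pair $(\lambda,\mu)$ is admissible, and Lemma \ref{lem:complete} applies.

In case c), we show that $c_\delta$ is essentially bounded. The assumptions give $h(t)\sim t$ at $0$ and $h(t)\sim(d-1)(1-t)$ at $1$, so $h(t)\gtrsim\min(t,1-t)$ on $I$. On $\{\max(x)\leq1/2\}$, the first bound in \eqref{eq:cbound} suffices. For $t>1/2$ and $s<t$, \eqref{eq:kbound} gives $\kappa(s,t)\leq m(s)/h(\max(s,1/2))$, which is essentially bounded. So $c_\delta$ is also essentially bounded on $\{\max(x)>1/2\}$.

\subsection{The conditions are sufficient in case a)}
We shall split $(\lambda,\mu)$ into two admissible pairs. The first has small mass and uses widely spread groups of size at most $k+1$. The second uses groups of size at most $k$, in the room left by the first.

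Since $\sum_ne_n<+\infty$, we can choose $w_n>0$ such that
\begin{equation}\label{eq:wn}
\sum_n2^{n(k+1)r}w_n^p<+\infty,\qquad\sum_n\int_{T_n}(g+w_n)_+^{-(k-1)r}<+\infty.
\end{equation}
By continuity $g+w_n\geq0$ on $T_n$. Increasing each $w_n$ slightly, we may assume that $g+w_n>0$ on $T_n$.

We first replace $(w_n)$ by a regular function. Let $\sigma=(kr-1)/p\in[0,1)$ and $a_n=2^nw_n$. The first condition in \eqref{eq:wn} says that $(2^{n\sigma}a_n)\in\ell^p$. For $x>0$, set
\[
\omega(x)=\frac x{(1+x)^{3/2}},\qquad\phi(x)=128\sum_{n\geq0}a_n\,\omega(2^nx).
\]
As $(a_n)$ is bounded, $\phi$ is of class $C^1$ on $(0,\infty)$. We have $-\omega/2\leq x\omega'\leq\omega$, and $\omega\geq1/4$ on $[1/2,1]$. Therefore
\begin{equation}\label{eq:phi1}
-\tfrac12\phi(x)\leq x\phi'(x)\leq\phi(x)\ \text{ for } x>0,\qquad x\phi(x)\geq16w_n\ \text{ for } x\in T_n.
\end{equation}
In particular $\phi(x)/x$ is non-increasing and $x\phi(x)$ is non-decreasing. Moreover,
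\[
\sup_{x\in T_j}x^{-\sigma}\phi(x)\lesssim\sum_n\big(2^{n\sigma}a_n\big)\,2^{(j-n)\sigma}\min\big(2^{n-j},2^{(j-n)/2}\big).
\]
Since $0\leq\sigma<1$, the right-hand side is the convolution of a sequence in $\ell^p$ with a summable sequence, so it is in $\ell^p$. As $\sigma p+1=kr$, we deduce that
\begin{equation}\label{eq:phi2}
\phi(0+)=0,\qquad\int_I\phi(x)^px^{-kr}\rd x<+\infty.
\end{equation}

Set $\Phi(s)=\phi(N(s))$, and choose $\eps\in(0,1)$ such that $\Phi\leq1/2$ on $(0,\eps)$. We work on this interval. From $s\leq N(s)\leq d\,s$ and \eqref{eq:phi1}, we get
\begin{equation}\label{eq:Phi}
\Phi\leq d\,\phi,\qquad\text{and}\qquad N\Phi/16\geq w_n>-g\ \text{ on } T_n.
\end{equation}
Let $k_*=k-15/16$, and define
\[
\Gamma=g+\frac N{16},\qquad\theta=\frac{k_*\Phi+\phi'(N)\,\Gamma}k.
\]
Then $\Gamma'=k_*\lambda-\mu$. By \eqref{eq:Phi} and the inequality $g\leq(k-1)N$, we have $N/32\leq\Gamma\leq k_*N$. Since $k/2\leq k_*\leq k$, \eqref{eq:phi1} now gives
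\[
\Phi/4\leq\theta\leq2\Phi\leq1.
\]
The two pairs are
\[
(\lambda_1,\mu_1)=(\theta\lambda,\Phi\mu),\qquad(\lambda_2,\mu_2)=(\lambda-\lambda_1,\mu-\mu_1).
\]

For the first pair, we use Lemma \ref{lem:adm} b) with $j=k$. The function $\theta$ was chosen so that $(\Phi\Gamma)'=k\lambda_1-\mu_1$. Thus the associated function $Q$ is $Q_1=\Phi\Gamma>0$. For $s<t$ we have $\mu_1(t)/Q_1(t)=\mu(t)/\Gamma(t)\leq32d/s$, so we may take $\Lambda(s)=32d/s$. Since $\lambda_1\lesssim\phi$, the integral $\int_0^\eps\lambda_1^p\Lambda^{kr}$ is finite by \eqref{eq:phi2}.

For the second pair, we use Lemma \ref{lem:adm} b) with $j=k-1$. The associated function is $Q_2(s)=g(s)-Q_1(s)+\int_0^s\lambda_1$. Because $\phi(x)/x$ is non-increasing,
\[
\int_0^s\lambda_1\geq\frac14\int_0^{N(s)}\phi\geq\frac{N(s)\Phi(s)}8.
\]
With \eqref{eq:Phi}, this gives on $T_n\cap(0,\eps)$:
\[
Q_2\geq(1-\Phi)g+\frac{N\Phi}{16}\geq(1-\Phi)(g+w_n)\geq\frac{g+w_n}2>0.
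\]
We take $\Lambda=\max(1,d/Q_2)$. The integral $\int_0^\eps\lambda_2^p\Lambda^{(k-1)r}$ is finite by \eqref{eq:wn}.

Both pairs are admissible, hence so is their sum $(\lambda,\mu)$. Lemma \ref{lem:complete} ends the proof of Theorem \ref{theo:super}.

\section{Proof of Theorem \ref{theo:opt}}\label{sec:opt}

The negative statements follow from the examples of Sections \ref{sec:ex1}, \ref{sec:ex2} and \ref{sec:ex3}. For $(d-1)/d<p<d/(d-1)$, the positive statements follow from Theorem \ref{theo:sub}, and from \cite{BDDF} if $p=1$. In b) with $p\geq d/(d-1)$, Theorem \ref{theo:super} allows us to assume $\Sigma_\delta=\{0,1\}$, since $C_\delta$ is the ordinal sum of the $C_{\delta^j}$. The case $p=\infty$ was then treated in Section \ref{sec:bc}. Two statements remain, both for $d=2$.

Set $u=m/2$ and $v=\delta'/2$, which take values in $[0,1]$. For any symmetric copula density with diagonal section $\delta$, the restriction to $\{x<y\}$ has marginals $u(x)$ and $v(y)$, and the mass of $[0,z]\times[z,1]$ is $h(z)$. By \eqref{eq:kbound}, $c_\delta(x,y)h(z)\leq u(x)v(y)$ for $x<y$ and $z\in[x,y]$. Also $c_\delta(x,y)=0$ if $h$ vanishes at such a $z$. Hence, for $1<p<\infty$, Borel $S\subset I$ and $z\in I$,
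\begin{equation}\label{eq:three}
\int_{\{x<y,\,y\in S\}}c_\delta^p\leq\int_S\frac{v^p}{h^{p-1}},\qquad
\int_{\{x<y,\,x\in S\}}c_\delta^p\leq\int_S\frac{u^p}{h^{p-1}},\qquad
\int_{\{x<z<y\}}c_\delta^2\leq1.
\end{equation}

\subsection{Statement b) for $d=2$ and $2\leq p<\infty$}
Let $\delta\in\cd^p$ with $\Sigma_\delta=\{0,1\}$. Then \eqref{eq:L} and \eqref{eq:U} hold, and $h(t)\gtrsim\min(t,1-t)$ by \eqref{eq:small}. The first two bounds in \eqref{eq:three} show that $c_\delta^p$ is integrable on $[0,1/2]^2$ and on $[1/2,1]^2$. On the rest of the square, $c_\delta\leq1/h(1/2)$.

\subsection{Statement a) for $d=p=2$}
Let $C\in\cc_0^\delta$ have density $c$, with $Z=\int c^2<+\infty$. We show that $\int c_\delta^2\leq66Z$. Symmetrizing $c$ preserves $\delta$ and does not increase $Z$, so we assume that $c$ is symmetric.

Let $n=\lfloor4Z\rfloor+1\leq5Z$. As $t\mapsto\int_{[0,t]^2}c^2$ is continuous, we can divide $I$ into $n$ closed intervals $T$, with disjoint interiors, such that $\int_{T^2}c^2\leq1/4$. For $s<t$ in $T$, the Cauchy--Schwarz inequality and \eqref{eq:cube} give $t-s\leq2h(s)+2h(t)$. If $z_T$ minimizes $h$ on $T$, we deduce that
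\[
|t-z_T|\leq4h(t)\qquad\text{for } t\in T.
\]
Let $T^+$ and $T^-$ be the parts of $T$ to the right and to the left of $z_T$, and let $S^\pm$ be the union of the intervals $T^\pm$.

For $y\in T^+$, write $v(y)=v_1(y)+v_2(y)$, with $v_1(y)=\int_0^{z_T}c(x,y)\rd x$. We have $v_1\leq1$ and $\int_{T^+}v_1\leq h(z_T)$, so $\int_{T^+}v_1^2/h\leq1$. By the Cauchy--Schwarz inequality, $v_2(y)^2\leq4h(y)\int_0^yc(x,y)^2\rd x$. Summing over $T$, we get
\[
\int_{S^+}\frac{v^2}h\leq2n+4Z,\qquad\text{and by reflection}\qquad\int_{S^-}\frac{u^2}h\leq2n+4Z.
\]
Almost every pair $x<y$ has $y\in S^+$, or has $x\in S^-$, or is separated by one of the $n-1$ division points. By \eqref{eq:three} and symmetry, $\int c_\delta^2\leq2(5n+8Z)\leq66Z$.

\section{Examples}\label{sec:ex}

\subsection{Power diagonals: proof of Corollary \ref{cor:power}}
For $\alpha=d$, take the independent copula. Let $\alpha<d$ and $x=d/\alpha\in(1,d)$. Notice that $x<\chi(x)\leq\lfloor x\rfloor+1\leq d$. If $p<d/(d-1)$, then $p'>d\geq\chi(x)$, and $\delta\in\cd^p$ by Theorem \ref{theo:sub}, because $h(t)\gtrsim\min(t,1-t)$.

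Let $p\geq d/(d-1)$. We have $k<p'\leq k+1$, and \eqref{eq:L} is equivalent to $p'>x$. Also $g(s)=(k\alpha-d)s+O(s^2)$. There are three cases.

If $k>x$, then $p'>\chi(x)$ and \eqref{eq:L} holds. Taking $w=0$ for large $n$ shows that $\sum_ne_n<+\infty$, so $\delta\in\cd^p$.

If $k<x$, then $p'\leq\lceil x\rceil\leq\chi(x)$. For $k=1$, \eqref{eq:U} fails because $m(t)\to d-\alpha>0$ as $t\to1$. For $k\geq2$ and large $n$, the integral in \eqref{eq:en} is finite only if $w\gtrsim2^{-n}$, so $e_n\gtrsim2^{n(kr-1)}\geq1$. In both cases $\delta\notin\cd^p$.

If $k=x$, then $k\geq2$, \eqref{eq:L} holds, and $0\leq-g(s)\lesssim s^2$. Put $s=2^{-n}$ and $w_*=s^{1+r/(1+kr)}$. Then
\[
s^{-(k+1)r}w_*^p=s\,w_*^{-(k-1)r}=s^\zeta,\qquad\text{with }\ \zeta=\frac{1+r-(k^2-1)r^2}{1+kr}.
\]
Since $s^2=o(w_*)$, the choice $w=w_*$ gives $e_n\lesssim s^\zeta$ for large $n$. Conversely, the first term in \eqref{eq:en} is at least $s^\zeta$ if $w\geq w_*$, and the second is at least $s^\zeta/2$ if $w\leq w_*$. So $\delta\in\cd^p$ if and only if $\zeta>0$. As $p'=1+1/r$, this reads $p'(p'-1)>k^2-1$, that is $p'>\chi(k)$.

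\subsection{Unbounded loss for $p\leq(d-1)/d$}\label{sec:ex1}
Here $b=(d-1)(1-p)\geq p$. Let $\Pi_j$ be the copula which is uniform on the union $D_j$ of the $2^j$ dyadic cubes of side $2^{-j}$ along the diagonal. For $n\geq2$, let $C=\sum_{j=1}^nw_j\Pi_j$, with $w_j=2^{j-n}/n$ for $j<n$ and $w_n=1-\sum_{j<n}w_j\geq1/n$. The sets $D_j\setminus D_{j+1}$ are disjoint, with volumes at least $2^{-j(d-1)}/2$. Therefore
\[
\int c^p\geq\frac12\sum_{j=1}^nw_j^p\,2^{-jb}\geq\frac12\,n^{1-p}\,2^{-nb}.
\]
The diagonal section $\delta$ of $C$ satisfies $h\leq\sum_jw_j2^{-j}\leq\eps$, where $\eps=2^{1-n}$. Since $m=d-1+h'$, we have $\int_s^tm\geq(d-1)(t-s)-\eps$. Integrating \eqref{eq:kappa}, we get for $s<t$:
\[
\int_0^s\kappa(z,t)\rd z\leq\exp\Big(1-\frac{t-s}{2\eps}\Big).
\]
H\"older's inequality on the intervals $[t-(i+1)\eps,t-i\eps]$, $i\geq0$, gives $\int_I\kappa(z,t)^p\rd z\lesssim\eps^{1-p}$, uniformly in $t$ and $n$. By \eqref{eq:cdelta}, $\int c_\delta^p\lesssim\eps^b$. Hence $\cR_p(C_\delta)-\cR_p(C)\geq\log n-O(1)$.

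\subsection{Unbounded loss for $d/(d-1)<p\leq\infty$}\label{sec:ex2}
Let $0<\eps<1/d$, and let $T$ be the interval of length $\eps$ centred at $1/2$. Choose one of the two components of $I\setminus T$ by a fair coin, and draw $d$ independent uniform coordinates in it. Then, with probability $d\,\eps$, replace one coordinate, chosen uniformly, by a uniform point of $T$. This defines a copula with density at most $4^d$.

On $T$, its diagonal section satisfies $\delta'=m=d/2$. By \eqref{eq:cross}, $h$ takes the values $(d-1)\eps/2$ and $\eps/2$ at the ends of $T$, so $\eps/2\leq h\leq d\,\eps/2$ on $T$. Thus $\kappa(s,t)\geq1/(\mathrm{e}\,d\,\eps)$ for $s<t$ in $T$. Integrating over $T^d$ gives $\|c_\delta\|_p\gtrsim\eps^{1-d+d/p}$, uniformly in $\eps$. This tends to $+\infty$ as $\eps\to0$, whereas $\cR_p^*(\delta)\leq d\log4$.

\subsection{Infinite loss for $d\geq3$ and $d/(d-1)\leq p<\infty$}\label{sec:ex3}
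Set $\gamma=1-\frac d{(d-1)p}\in[0,1)$ and
\[
\delta(1-s)=\max\Big(0,\ 1-d\,s+\frac{s^{1+\gamma}}{1+\gamma}\Big),\qquad s\in I.
\]
This is a diagonal section with $\Sigma_\delta=\{0,1\}$. It vanishes on $[0,1/2]$, so \eqref{eq:L} holds. For $s<1/d$, we have $m(1-s)=s^\gamma$ and $(d-1)s\leq1-\delta(1-s)\leq d\,s$. If $p\geq2$, then \eqref{eq:U} holds, since $\gamma p-r=-1/(d-1)>-1$. If $p<2$, then $g(s)\geq s$ for $s<1/d$, so $\sum_ne_n<+\infty$. In both cases $\delta\in\cd^p$ by Theorem \ref{theo:super}.

On the other hand, $s\leq h(1-s)\leq d\,s$ for $s<1/d$. By \eqref{eq:kappa} and \eqref{eq:cdelta}, for large $n$ we have $c_\delta\gtrsim2^{n(1-\gamma)(d-1)}=2^{nd/p}$ a.e.\ on the cube $(1-T_n)^d$. This cube has volume $2^{-(n+1)d}$. Summing over $n$, we get $\int c_\delta^p=+\infty$.

\end{document}
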